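\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{An elementary derivation of the moments of the\\
Sachdev-Ye-Kitaev model to order $1/N^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Garc\'ia, Jia and Verbaarschot computed the $2p$-th moment of the
Sachdev-Ye-Kitaev model with $N$ Majorana fermions and Gaussian $q$-body
couplings to order $1/N^2$, at fixed $p$ and $q$. They found that each
contraction diagram deviates from its Q-Hermite value in proportion to the
number of triangles in its intersection graph, and they summed this number over
all diagrams. We give a short, self-contained proof of both results, for even and
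odd $q$. The first follows from Taylor's formula for $(-1)^X$, where $X$ is the
number of crossings whose index sets have an odd overlap. The second follows by
marking a triangle: for even $q$ the marked diagrams are counted directly, and
for odd $q$ all but $\binom p3$ of them cancel in pairs. No solvable case of the
model and no exact low-order moment is needed. The proof also gives an explicit
bound on the remainder, of the form $C_p\,q^6/N^3$.
\end{abstract}

\section{Introduction}

The Sachdev-Ye-Kitaev (SYK) model \cite{SY,Kitaev,MS} describes $N$ Majorana
fermions coupled $q$ at a time by random interactions. Its average spectral
density can be studied through its moments, which are sums over chord diagrams.
If the crossings of a diagram are treated as independent, these sums become the
moments of the Q-Hermite weight function \cite{ES,Cotler,GV}. This
approximation becomes exact as $N\to\infty$ at fixed $q^2/N$ \cite{ES,FTW}, and
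numerically it also works well at fixed $q$ and moderate $N$ \cite{GV}.

The first correction at fixed $q$ was obtained by Garc\'ia-Garc\'ia, Jia and
Verbaarschot \cite{GJV}. It is of order $1/N^2$, and it counts the triangles in
the intersection graphs of the diagrams, with a sign when $q$ is odd. Their
proof has two parts. In the first, a diagram with $p$ chords is written as a sum
over $2^p-p-1$ overlap variables. This sum is expanded case by case, and the
terms are recombined by means of identities among seven kinds of wedges and
triangles. In the second part, the total number of triangles is extracted from
the solvable models with $q=1$ and $q=2$. This requires Selberg-type integrals
and two derivatives of the Riordan-Touchard formula at $\pm1$.

Jia and Verbaarschot \cite{JV} later found another route to the moments, which
reaches order $1/N^3$. Its inputs are the exact low-order moments of \cite{GJV}
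and the statement that all cumulants of the energy are $O(N)$, which they infer
from the extensivity of the free energy. Cumulants control the sum over all
diagrams, so the value of an individual diagram needs a separate argument.

The purpose of this paper is to prove the theorem of \cite{GJV}, both for
individual diagrams and for their sum, without any of these inputs. We keep only
the parity of the overlap at each crossing. These parities are exactly
independent along any forest of the intersection graph. Hence the number of odd
crossings has the same first two moments as a binomial variable, and its third
moment differs only through triangles. Taylor's formula turns this into the
$1/N^2$ correction. The triangles are then counted directly on chord diagrams.

Several ingredients have precedents. Averaging over random index sets is the
method of \cite{ES,FTW}. Ref.~\cite{GJV} already observes that the Q-Hermite
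value is exact for trees, and its section~3 argues informally that longer loops
are suppressed by higher powers of $1/N$. Our section~\ref{sec:expansion} makes
that picture into a proof by a truncated inclusion-exclusion of the Bonferroni
type. The unsigned count in section~\ref{sec:even} is standard; the density
$1/15$ appears for instance in \cite[Proposition~5.15]{BBFGP}. The cancellation
in section~\ref{sec:odd} adapts to marked diagrams the exchange of endpoints
familiar from the combinatorics of Pfaffians, see e.g.\ \cite{Stembridge}.

We also mention related work on other regimes. Corrections to the double
scaling limit, including triple overlaps, are discussed in \cite{BINT}. For even
$q$, He \cite[section~4.1]{He} compares SYK and Q-Hermite moments by a tree
estimate. It applies to much higher moments than our bound does, and it bounds
the term of order $q^3/N^2$ that we wish to evaluate. Basu and Midha \cite{BM}
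make a related comparison using a graph polynomial. We do not use these results.

Section~\ref{sec:model} fixes the notation and states the theorem.
Section~\ref{sec:expansion} treats a single diagram, and
section~\ref{sec:moments} sums over diagrams and completes the proof. We
conclude in section~\ref{sec:conclusions}. The exact formula for a diagram,
which the proof avoids, is recalled in appendix~\ref{app:exact}.

\section{The SYK model and its moments}\label{sec:model}

\subsection{The Hamiltonian}

Let $1\le q\le N$, and let $\gamma_1,\dots,\gamma_N$ be Hermitian matrices with
$\{\gamma_k,\gamma_l\}=2\delta_{kl}$. An \emph{index set} is a subset
$\alpha=\{i_1<\dots<i_q\}$ of $\{1,\dots,N\}$. We consider
\begin{equation}
H=\sum_\alpha J_\alpha\Gamma_\alpha,\qquad
\Gamma_\alpha=\mathrm{i}^{q(q-1)/2}\gamma_{i_1}\cdots\gamma_{i_q},
\end{equation}
where the $J_\alpha$ are independent centered Gaussian variables of variance
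$v>0$. For odd $q$ the operator $H$ plays the role of a supercharge. The
anticommutation relations give
\begin{equation}\label{eq:comm}
\Gamma_\alpha^2=1,\qquad
\Gamma_\alpha\Gamma_\beta=(-1)^{q+|\alpha\cap\beta|}\,\Gamma_\beta\Gamma_\alpha .
\end{equation}
The moments are $M_k=\langle\tr H^k\rangle$, where the brackets average over the
couplings and the trace is normalized by $\tr 1=1$. Odd moments vanish, and
$M_2=v\binom Nq$.

\subsection{Wick contractions and intersection graphs}

A \emph{chord diagram} $D$ is a partition of the points $1,\dots,2p$ into $p$
pairs, called chords. There are $(2p-1)!!$ such diagrams. Two chords
\emph{cross} if exactly one endpoint of one lies between the endpoints of the
other. The \emph{intersection graph} $G(D)$ has the chords as vertices and the
crossings as edges. We write $E$ for the number of edges of a graph and $T$ for
its number of triangles, and $E(D)$, $T(D)$ when the graph is $G(D)$.

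By Wick's theorem, $M_{2p}$ is $v^p$ times a sum of traces, one for each diagram
and each assignment of an index set $\alpha_a$ to every chord $a$. The matrix
$\Gamma_{\alpha_a}$ stands at both ends of $a$. Move one copy next to the other
and cancel the two. By \eqref{eq:comm} this leaves a factor
$(-1)^{q+|\alpha_a\cap\alpha_b|}$ for each chord $b$ that crosses $a$, since
every other chord is passed twice or not at all. Removing the chords one after
another, we find
\begin{equation}\label{eq:wick}
\frac{M_{2p}}{M_2^p}=\sum_D\eta_{G(D)},\qquad
\eta_G:=(-1)^{qE}\;\Av\prod_{\text{edges }ab\text{ of }G}
(-1)^{|\alpha_a\cap\alpha_b|}.
\end{equation}
Here $\Av$ is the average over independent, uniformly distributed index sets,
one for each vertex. All probabilities below refer to this distribution.

\subsection{The Q-Hermite approximation and its correction}

The value of a single edge is
\begin{equation}
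\eta=\binom Nq^{-1}\sum_{k=0}^q(-1)^{q+k}\binom qk\binom{N-q}{q-k}.
\end{equation}
Replacing $\eta_G$ by $\eta^E$ defines the Q-Hermite moments,
\begin{equation}\label{eq:QH}
\frac{M^{\rm QH}_{2p}}{M_2^p}:=\sum_D\eta^{E(D)}
=\frac1{(1-\eta)^p}\sum_{k=-p}^p(-1)^k\eta^{k(k-1)/2}\binom{2p}{p+k}.
\end{equation}
The second equality is the classical Riordan-Touchard formula
\cite{Touchard,Riordan}, read as an identity between polynomials in $\eta$. It
gives a closed form for the leading term and has no other role here.

We can now state the result of \cite{GJV}. There the remainders are given as
$O(1/N^3)$ at fixed $p$ and $q$; the explicit bounds come with our proof.

\begin{theorem}\label{thm}
Let $1\le q\le N$ and $p\ge1$.
\begin{enumerate}
\item[(a)] For every simple graph $G$ with $E$ edges and $T$ triangles,
\begin{equation}\label{eq:a}
\left|\eta_G-\eta^E+(-1)^{qE}\,\frac{8q^3}{N^2}\,T\right|
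\le 2E^4\,\frac{q^6}{N^3}.
\end{equation}
\item[(b)] The sums over all diagrams with $p$ chords are
\begin{equation}\label{eq:b}
\sum_D T(D)=\frac{(2p-1)!!}{15}\binom p3,\qquad
\sum_D(-1)^{E(D)}\,T(D)=-\binom p3 .
\end{equation}
\item[(c)] The moments are
\begin{equation}\label{eq:c}
\frac{M_{2p}}{M_2^p}=\frac{M^{\rm QH}_{2p}}{M_2^p}+R+
\frac{8q^3}{N^2}\binom p3\times
\begin{cases}
-(2p-1)!!/15, & q\text{ even},\\
1, & q\text{ odd},
\end{cases}
\end{equation}
with $|R|\le(2p-1)!!\;p^8q^6/(8N^3)$.
\end{enumerate}
\end{theorem}

\section{$1/N$ expansion of a contraction diagram}\label{sec:expansion}

In this section we prove part (a). Call an edge $ab$ \emph{odd} if
$|\alpha_a\cap\alpha_b|$ is odd, and let $\epsilon$ be the probability of this
event. Then
\begin{equation}\label{eq:eps}
\eta=(-1)^q(1-2\epsilon),\qquad
\epsilon\le\Av\,|\alpha_a\cap\alpha_b|=\frac{q^2}N .
\end{equation}
Let $X$ be the number of odd edges of $G$, and let $Y$ be a binomial variable
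with $E$ trials and success probability $\epsilon$. The two quantities to be
compared are
\begin{equation}\label{eq:XY}
\eta_G=(-1)^{qE}\,\Av(-1)^X,\qquad \eta^E=(-1)^{qE}\,\Av(-1)^Y .
\end{equation}

\subsection{Reduction to triangles}

For a set $F$ of edges, let $P(F)$ be the probability that all of them are odd.
Then
\begin{equation}\label{eq:forest}
P(F)=\epsilon^{|F|}\qquad\text{if $F$ is a forest.}
\end{equation}
To see this, choose a leaf of $F$ and fix the index sets of all other vertices.
By the symmetry under permutations of $1,\dots,N$, the edge at the leaf is odd
with probability $\epsilon$ whatever these sets are. Remove that edge and
repeat.

A set of at most three edges is a forest unless it is a triangle. For a
triangle we write $P(F)=\tau$. Since
\begin{equation}
\Av\binom Xk=\sum_{|F|=k}P(F),\qquad \Av\binom Yk=\sum_{|F|=k}\epsilon^k,
\end{equation}
these two averages agree for $k=0,1,2$ and differ by $T(\tau-\epsilon^3)$ for
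$k=3$. For $k=4$ both are at most $\binom E4\epsilon^3$. Indeed, two edges lie
in at most one triangle, so any four edges contain three that form a forest.

For an integer $n\ge0$, Taylor's formula for $t^n$ about $t=1$, evaluated at
$t=-1$, gives
\begin{equation}\label{eq:taylor}
\left|(-1)^n-\sum_{k=0}^3(-2)^k\binom nk\right|\le16\binom n4,
\end{equation}
because the fourth derivative of $t^n$ is bounded by $4!\binom n4$ on $[-1,1]$.
We apply this to $n=X$ and $n=Y$, average and subtract:
\begin{equation}\label{eq:reduction}
\left|\Av(-1)^X-\Av(-1)^Y+8T(\tau-\epsilon^3)\right|
\le32\binom E4\epsilon^3 .
\end{equation}

\subsection{The value of a triangle}

It remains to show that $\tau$ is close to $q^3/N^2$, the mean number of indices
common to three index sets. Put
\begin{equation}
Z=|\alpha_1\cap\alpha_2\cap\alpha_3|,\qquad
W=|\alpha_1\cap\alpha_2|\,|\alpha_2\cap\alpha_3|\,|\alpha_3\cap\alpha_1|,
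\end{equation}
and let $I\in\{0,1\}$ be the parity of $W$. Then $\tau=\Av I$ and
$\Av Z=N(q/N)^3$. We always have
\begin{equation}
|I-Z|\le W-Z .
\end{equation}
For $W\le1$ this holds because $I=W\ge Z$. For $W\ge2$ the bound $Z^3\le W$
gives $Z\le W/2$, so that $|I-Z|\le\max(1,Z)\le W/2\le W-Z$.

Now $W-Z$ counts the triples $(i,j,k)$, not all equal, with
$i\in\alpha_1\cap\alpha_2$, $j\in\alpha_2\cap\alpha_3$ and
$k\in\alpha_3\cap\alpha_1$. An index set contains $m$ given distinct indices with
probability at most $(q/N)^m$. There are at most $3N^2$ triples with two distinct
entries, each requiring five memberships, and at most $N^3$ triples with three
distinct entries, each requiring six. Therefore
\begin{equation}\label{eq:tau}
\left|\tau-\frac{q^3}{N^2}\right|\le\Av(W-Z)
\le3N^2\Big(\frac qN\Big)^5+N^3\Big(\frac qN\Big)^6\le\frac{4q^6}{N^3}.
\end{equation}

Inserting \eqref{eq:eps}, \eqref{eq:XY} and \eqref{eq:tau} into
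\eqref{eq:reduction} bounds the left-hand side of \eqref{eq:a} by
$\big[40T+32\binom E4\big]q^6/N^3$. As $T\le\binom E3$, the bracket is at most
$40\binom{E+1}4\le2E^4$. This proves part (a).

\section{Triangle counting and the $1/N^2$ correction to the moments}
\label{sec:moments}

We turn to part (b). Both identities read $0=0$ for $p<3$, so let $p\ge3$. A
\emph{marked diagram} is a chord diagram together with a choice of three
mutually crossing chords, which we call marked. The first sum in \eqref{eq:b}
counts marked diagrams, and the second counts them with the sign $(-1)^E$.

Six points $x_1<\dots<x_6$ can be joined by three mutually crossing chords in
exactly one way, namely $x_1x_4$, $x_2x_5$, $x_3x_6$, because each chord must
enclose exactly two of the other four points.

\subsection{Even $q$}\label{sec:even}

A marked diagram is specified by its six marked endpoints and an arbitrary
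pairing of the remaining points. With the convention $(-1)!!=1$, this gives
\begin{equation}
\sum_DT(D)=\binom{2p}6(2p-7)!!=\frac{(2p-1)!!}{15}\binom p3 .
\end{equation}

\subsection{Odd $q$}\label{sec:odd}

Divide the points into the $p$ \emph{blocks}
$\{1,2\},\{3,4\},\dots,\{2p-1,2p\}$. Call a block \emph{movable} if its two
points belong to different chords, not both marked. If a marked diagram has a
movable block, exchange the two endpoints in the leftmost one, letting each chord
remain marked or unmarked. For example, labeling each point by its chord and
marking $a,b,c$,
\begin{equation}
ab\,|\,ca\,|\,bd\,|\,cd\quad\longleftrightarrow\quad
ab\,|\,ca\,|\,db\,|\,cd .
\end{equation}

The exchanged endpoints are neighbors. So their two chords cross afterwards if
and only if they did not cross before, and no other pair of chords is affected.
Thus the marked chords still cross one another, and $(-1)^E$ changes sign. Every
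block meets the same chords as before, so the movable blocks are unchanged and a
second application undoes the first. The marked diagrams with a movable block
therefore cancel in pairs.

A marked diagram has no movable block exactly when each of its $p-3$ unmarked
chords fills a block. Such a diagram is determined by the three blocks left for
the marked chords, which can be chosen freely. Its unmarked chords cross nothing,
so $E=3$. Hence
\begin{equation}
\sum_D(-1)^{E(D)}\,T(D)=-\binom p3,
\end{equation}
which proves part (b).

\subsection{The moments}

Summing \eqref{eq:a} over the $(2p-1)!!$ diagrams, and using \eqref{eq:wick},
\eqref{eq:QH} and $E(D)\le p^2/2$, we obtain
\begin{equation}
\left|\frac{M_{2p}-M_{2p}^{\rm QH}}{M_2^p}
+\frac{8q^3}{N^2}\sum_D(-1)^{qE(D)}\,T(D)\right|
\le(2p-1)!!\,\frac{p^8q^6}{8N^3}.
\end{equation}
The sum over $D$ is the first sum in \eqref{eq:b} for even $q$ and the second
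for odd $q$. This is part (c), and the proof of Theorem~\ref{thm} is complete.
\qed

\section{Conclusions and outlook}\label{sec:conclusions}

Each factor in the $1/N^2$ correction has a direct meaning. Triangles appear
because they are the smallest graphs that are not forests. The factor $-8$ is
the Taylor coefficient $(-2)^3$, and $q^3/N^2$ is the mean size of a triple
overlap. The factor $1/15$ selects one of the fifteen pairings of six points,
and for odd $q$ the factor $\binom p3$ counts the choices of three blocks. The
corrections to the spectral density given in \cite{GJV} are read off from
\eqref{eq:c}, and we have nothing to add to that step.

Our bound on the remainder holds for all $N$, $q$ and $p$, but it is useful only
in a limited range. At fixed $p\ge3$ it shows that the triangle term is the
leading correction whenever $q^3/N\to0$. It does not show this in the double
scaling limit, nor for the moments of order $N/q^2$ and higher that probe the
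spectral edge. It would be interesting to see whether further terms of
\eqref{eq:taylor} give an equally short derivation of the $1/N^3$ results of
\cite{JV}.

\appendix
\section{Exact value of a contraction diagram}\label{app:exact}

For completeness we recall the exact formula from which the proof in \cite{GJV}
starts. The counting is the same as there, and it is not used above. Let $G$ have
$V$ vertices. For a set $S$ of vertices, possibly empty, let $e(S)$ be the number
of edges with both ends in $S$. Let $d_S$ be the number of indices $i$ with
$\{a:i\in\alpha_a\}=S$. Each such index contributes $e(S)$ to the sum of
$|\alpha_a\cap\alpha_b|$ over all edges, and prescribed values of the $d_S$ are
realized in $N!/\prod_Sd_S!$ ways. Thus
\begin{equation}
\eta_G=(-1)^{qE}\binom Nq^{-V}\sum_{(d_S)}N!\,
\prod_S\frac{(-1)^{e(S)\,d_S}}{d_S!},
\end{equation}
where the sum is over nonnegative integers with $\sum_Sd_S=N$ and
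$\sum_{S\ni a}d_S=q$ for every vertex $a$. Solving these constraints for the
$d_S$ with $|S|\le1$ gives the sum over $2^V-V-1$ variables in section~4 of
\cite{GJV}.

\end{document}
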